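# Newton-like Methods for Generalized Equations under the Aubin Property: an Exact Center Criterion and Thresholds for Multi-secant Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton-like methods for generalized equations in Banach spaces, assuming that the inverse of one partial linearization, with slope $M$, has the Aubin property with modulus $\lambda$. Under center conditions we give a scalar criterion for the existence of a convergent sequence of iterates in a prescribed ball. It follows from the conditions of Regmi, Argyros, George and Warden, and it can admit first steps that are larger by an unbounded factor. For positive majorants it is necessary for the class of problems considered, and its error bounds are attained. We then suppose that the operators of the method satisfy $\lambda\|L_n-M\|\le a$ and $m\ge1$ secant equations, with all hypotheses holding globally. Shortest steps guarantee convergence exactly when $a<1/3$. Another choice of iterates works for $a<\sqrt2-1$. If the range space is $C(K)$, every $a<1/2$ is admissible for large $m$. If the inverse is single-valued, we find the exact threshold for every $m$. For $m\ge2$, that threshold is not valid in general under the Aubin property alone.

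*Key words and phrases.* Generalized equation; Newton-like methods; Aubin property; secant equations; semi-local convergence.

## 1. Introduction

Throughout, $B_1$ and $B_2$ are real Banach spaces, $D\subset B_1$, the operator $F:D\to B_2$ is continuous, and $G:B_1\rightrightarrows B_2$ has closed graph. We approximate a solution of
$$F(x)+G(x)\ni0 \tag{1.1}$$
by the Newton-like method (NLM)
$$F(x_n)+L_n(x_{n+1}-x_n)+G(x_{n+1})\ni0,\qquad n=0,1,2,\dots, \tag{1.2}$$
where the bounded linear operator $L_n$ may depend on $x_0,\dots,x_n$. The subproblem (1.2) can have many solutions. Any finite or infinite sequence that starts at $x_0$ and satisfies (1.2) is called a *run*. Familiar choices of $L_n$ are the following.

**Newton's method and its modified form:** $L_n=F'(x_n)$ and $L_n=F'(x_0)$.

**Secant and Kurchatov methods:** $L_n=[x_{n-1},x_n;F]$ and $L_n=[2x_n-x_{n-1},x_{n-1};F]$.

**Multi-secant methods** [12]: $L_n$ satisfies
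$$L_n(x_n-x_k)=F(x_n)-F(x_k),\qquad \max\{0,n-m\}\le k\le n. \tag{$E_m$}$$
The secant and Broyden methods satisfy $(E_1)$.

The subject goes back to Robinson [18] and Josephy [14]. Kantorovich-type theorems under the Aubin property or metric regularity were given in [1, 5, 7, 15, 20], and under strong regularity in [11]. A recent semi-local theorem for the semismooth* method is in [19]. Center conditions for ordinary equations appear in [2, 9], and secant-type methods for nonsmooth problems in [3, 13].

Our starting point is Theorem 3.1 of Regmi, Argyros, George and Warden [17]. They fix a bounded linear operator $M$ and assume that the inverse of
$$Q(x)=F(x_0)+M(x-x_0)+G(x) \tag{1.3}$$
has the Aubin property with modulus $\lambda$. As is customary, they choose $x_{n+1}$ close to $x_n$ and majorize the length of the run.

We choose $x_{n+1}$ close to an auxiliary point $z_{n+1}$ instead. Only the steps of $\{z_n\}$ are then added up. This gives Theorem 3.1, which needs no derivative. It contains the theorem of [17], with the Aubin property understood as in Definition 2.1. For positive majorants, neither its criterion nor its bounds can be improved (Theorem 4.1).

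The same device shows what secant equations contribute. Suppose that the hypotheses hold on the whole space, that $\lambda\|L_n-M\|\le a$, and that $(E_m)$ holds with $m\ge1$. Theorems 3.5 and 4.3 and Remark 3.6 give the following values for the supremum of the constants $a$ that guarantee convergence.

| Assumption on $Q^{-1}$ | Runs | Threshold |
|---|---|---|
| Aubin property | all runs with shortest steps | $1/3$ |
| Aubin property | some run | $\sqrt2-1$ if $m=1$; in $[\sqrt2-1,\sqrt6-2]$ if $m\ge2$ |
| Aubin property, $B_2=C(K)$ | some run | tends to $1/2$ as $m\to\infty$ |
| single-valued and Lipschitz | the unique run | $c_m$ |

Here $c_m$ is the root in $(0,1/2)$ of
$$(1-2c)(1-c^{p}-c^{p'})=c^{m+2},\qquad p=\lfloor m/2\rfloor+1,\quad p'=m+2-p. \tag{1.4}$$
On $[0,1/2]$ the left side minus the right side is strictly decreasing in $c$ and nondecreasing in $m$. So the root is unique, and
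$$c_1=\sqrt2-1,\qquad c_2=0.460\ldots,\qquad c_m\uparrow\tfrac12.$$
Since $\sqrt6-2=0.449\ldots$, the Aubin property is strictly less powerful than strong regularity with the same modulus when $m\ge2$, however the iterates are selected.

Section 2 collects the background. Section 3 contains the convergence theorems, Section 4 the extremal problems, and Section 5 some closing remarks.

## 2. Mathematical Background

The closed ball with center $x$ and radius $r\le\infty$ is written $H[x,r]$.

**Definition 2.1.** *Let $0\in Q(z_1)$. The operator $Q^{-1}$ has the Aubin property at $(0,z_1)$ with modulus $\lambda>0$ and radii $\alpha,\beta\in(0,\infty]$ if, for all $y,y'\in H[0,\beta]$ and $x\in Q^{-1}(y)\cap H[z_1,\alpha]$, there is $x'\in Q^{-1}(y')$ with $\|x'-x\|\le\lambda\|y'-y\|$.*

The formulation by excesses in [17] gives this property for every larger modulus, and for the same modulus when distances are attained. The same issue arises in [17], where the contraction principle of [8] is quoted with a weak inequality in place of a strict one.

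Multiplying $F,G,M,L_n$ by $\lambda$ changes neither the solutions nor the runs. **In the proofs we therefore take $\lambda=1$.** Put
$$f(x)=F(x_0)+M(x-x_0)-F(x),\qquad A_n=M-L_n,\qquad f_n(x)=f(x_n)+A_n(x-x_n).$$
Then $f(x_0)=0$, and:

- (1.1) reads $f(x)\in Q(x)$;
- (1.2) reads $f_n(x_{n+1})\in Q(x_{n+1})$;
- $(E_m)$ reads $f_n(x_k)=f(x_k)$ for $\max\{0,n-m\}\le k\le n$.

The next lemma is the usual iteration of Lyusternik, Graves and Nadler; see [8].

**LEMMA 2.2.** *Let Definition 2.1 hold with $\lambda=1$, and let $g:B_1\to B_2$ be Lipschitz with constant $a<1$. Suppose that $y\in Q(z)$ and*
$$\|g(z)-y\|\le(1-a)u,\qquad \|z-z_1\|+u\le\alpha,\qquad \|y\|+u\le\beta.$$
*Then $g(x)\in Q(x)$ for some $x\in H[z,u]$.*

*Proof.* Start from $\xi_0=z$ and $\zeta_0=y$. Put $\zeta_{j+1}=g(\xi_j)$ and choose $\xi_{j+1}\in Q^{-1}(\zeta_{j+1})$ with
$$\|\xi_{j+1}-\xi_j\|\le\|\zeta_{j+1}-\zeta_j\|\le a^j(1-a)u.$$
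These bounds sum to $u$, so Definition 2.1 applies at every step. Since $Q$ has closed graph, $x=\lim\xi_j$ is as required. □

Section 4 uses three classical facts.

- A 1-Lipschitz map from a subset of a metric space into $\ell^\infty(\Lambda)$ has a 1-Lipschitz extension to the whole space (McShane's theorem in each coordinate; see [21]).
- A continuous map from a closed subset of a metric space into a normed space has a continuous extension [10].
- For every real skew-symmetric matrix $N$ there is a probability vector $\mu$ with $N\mu\ge0$ (the minimax theorem [16]).

## 3. Convergence

Assume:

**(C₁)** There is $z_1\in Q^{-1}(0)$ with $\|z_1-x_0\|\le\eta$, and $Q^{-1}$ has the Aubin property at $(0,z_1)$ with modulus $\lambda$ and radii $\alpha,\beta$.

**(C₂)** $\eta\le R<\infty$, $H[x_0,R]\subset D$, and $R\le\eta+\min\{\alpha,\lambda\beta\}$.

**(C₃)** There are functions $\omega_n:[0,R]^{n+1}\to[0,\infty)$, nondecreasing in each variable, such that every run $x_0,\dots,x_n$ in $H[x_0,R]$ satisfies
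$$\lambda\|L_n-M\|\le\omega_n(0,\|x_1-x_0\|,\dots,\|x_n-x_0\|).$$

**(C₄)** One of the following holds.

**(I)** There is a nondecreasing $v:[0,R]\to[0,\infty)$ such that, with $V(t)=\int_0^tv$,
$$\lambda\|F(x')-F(x)-M(x'-x)\|\le V(t+h)-V(t)$$
whenever $\|x-x_0\|\le t$, $\|x'-x\|\le h$ and $t+h\le R$. This is true if $\lambda\|F'(x)-M\|\le v(\|x-x_0\|)$ on the ball.

**(II)** Every run in $H[x_0,R]$ satisfies $(E_1)$.

Define scalar sequences by $t_0=u_0=0$, $h_0=\eta$,
$$r_n=t_n+u_n,\qquad a_n=\omega_n(r_0,\dots,r_n),\qquad t_{n+1}=t_n+h_n,$$
and, according to the case,
$$h_n=V(t_n)-V(t_{n-1}),\qquad u_{n+1}=\frac{a_n(h_n+u_n)+V(r_n)-V(t_n)}{1-a_n}, \tag{3.1, I}$$
$$h_n=a_n(h_{n-1}+u_{n-1})+a_{n-1}u_{n-1},\qquad u_{n+1}=\frac{a_nh_n}{1-a_n}. \tag{3.1, II}$$
The formulas for $h_n$ apply for $n\ge1$, and those for $u_{n+1}$ for $n\ge0$. The convergence criterion is:

**(C₅)** $r_n\le R$ and $a_n<1$ for all $n$, and $u_n\to0$.

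We write $t^*=\lim t_n$ and $d_n=u_n+h_n+u_{n+1}$.

**THEOREM 3.1.** *Under (C₁)–(C₅), NLM has an infinite run in $H[x_0,R]$ that converges to a solution $x^*\in H[x_0,t^*]$ of (1.1) and satisfies*
$$\|x_n-x_0\|\le r_n,\qquad \|x_{n+1}-x_n\|\le d_n,\qquad \|x^*-x_n\|\le t^*-t_n+u_n. \tag{3.2}$$

*Proof.* Put $z_0=x_0$ and $y_1=0$. By induction we construct a run and points $y_n\in Q(z_n)$, $n\ge1$, such that
$$\|z_{n+1}-z_n\|\le h_n,\qquad \|x_n-z_n\|\le u_n\qquad(n\ge0), \tag{3.3}$$
$$\|y_{n+1}-y_n\|\le h_n\qquad(n\ge1). \tag{3.4}$$
Suppose that the points with index at most $n$ are available. Then $\|z_k-x_0\|\le t_k$ and $\|x_k-x_0\|\le r_k$ for $k\le n$. Hence $\|A_k\|\le a_k$ for $k\le n$.

*The auxiliary point.* Set $y_{n+1}=f(z_n)$ in case (I) and $y_{n+1}=f_n(z_n)$ in case (II). For $n=0$ both formulas give $y_1=0$, and $z_1$ is already given.

Let $n\ge1$. In case (I), (3.4) follows from (C₄). In case (II), $f_n$ and $f_{n-1}$ agree at $x_{n-1}$, so
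$$y_{n+1}-y_n=A_n(z_n-x_{n-1})+A_{n-1}(x_{n-1}-z_{n-1}),$$
and (3.4) follows again. Now $\|z_n-z_1\|\le t_n-\eta\le\alpha$, and both $y_n$ and $y_{n+1}$ have norm at most $t_{n+1}-\eta\le\beta$. The Aubin property gives $z_{n+1}\in Q^{-1}(y_{n+1})$ within $h_n$ of $z_n$.

*The next iterate.* In case (I),
$$f_n(z_{n+1})-y_{n+1}=A_n(z_{n+1}-x_n)+f(x_n)-f(z_n).$$
In case (II) this difference is $A_n(z_{n+1}-z_n)$. In both cases (3.1) gives
$$\|f_n(z_{n+1})-y_{n+1}\|\le(1-a_n)u_{n+1}. \tag{3.5}$$
Since $t_{n+1}-\eta+u_{n+1}\le R-\eta\le\min\{\alpha,\beta\}$, Lemma 2.2 applies to $g=f_n$ at $(z_{n+1},y_{n+1})$. It provides a solution $x_{n+1}$ of (1.2) within $u_{n+1}$ of $z_{n+1}$. This completes the induction.

*The limit.* By (3.3), $z_n$ converges to a point $x^*$ with $\|x^*-z_n\|\le t^*-t_n$, and (3.2) follows. As $u_n\to0$, also $x_n\to x^*$. Moreover $\|f_n(x_{n+1})-f(x_n)\|\le d_n\to0$. The continuity of $f$ and the closedness of the graph of $Q$ give $f(x^*)\in Q(x^*)$. □

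We next compare this with [17]. There $L_n=L(x_n)$, and continuous nondecreasing functions $w_0,w,w_1$ satisfy
$$\lambda\|L(x)-M\|\le w_0(\|x-x_0\|),\qquad \lambda\|F'(x)-F'(x')\|\le w(\|x-x'\|),$$
$$\lambda\|F'(x)-M\|\le w_1(\|x-x_0\|).$$
The last condition is printed there with $L$ in place of $F'$, but the proof uses it as stated here. The majorizing sequence is given by $s_0=0$, $s_1=\eta$ and
$$\Delta_n=\frac{\int_0^1w(\tau\Delta_{n-1})\,d\tau+w_0(s_{n-1})+w_1(s_{n-1})}{1-w_0(s_n)}\,\Delta_{n-1},\qquad \Delta_n=s_{n+1}-s_n. \tag{3.6}$$
Their conditions require $s_n\uparrow s\le\rho$, $w_0(\rho)<1$ and $H[x_0,s]\subset D$. They also imply
$$\rho-\eta\le\alpha,\qquad \rho\Big[w_0(\rho)+w_1(\rho)+\int_0^1w(\tau\rho)\,d\tau\Big]\le\lambda\beta. \tag{3.7}$$

**PROPOSITION 3.2.** *The hypotheses of [17, Theorem 3.1], read in this way and with Definition 2.1, imply (C₁)–(C₅) in case (I). Moreover,*
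$$r_n\le s_n,\qquad d_n\le s_{n+1}-s_n,\qquad t^*-t_n+u_n\le s-s_n.$$

*Proof.* In [17] the first iterate belongs to $Q^{-1}(0)$. We may therefore take $z_1=x_1$, $L_0=M$ and $a_0=0$, and $a_n=w_0(r_n)$ for $n\ge1$. Condition (I) holds on $H[x_0,s]$ with the nondecreasing function
$$v(t)=\min_{0\le\tau\le t}\,[w_1(\tau)+w(t-\tau)].$$
For this function,
$$V(t+h)-V(t)\le h\Big[w_1(t)+\int_0^1w(\tau h)\,d\tau\Big]. \tag{3.8}$$
The recursion (3.1, I) can be written as
$$u_{n+1}=V(r_n)-V(t_n)+a_nd_n,\qquad r_{n+1}=\eta+V(r_n)+a_nd_n. \tag{3.9}$$
Since $V$ is convex and $(r_{n-1}-t_{n-1})+(r_n-t_{n-1})=d_{n-1}$, we get
$$\begin{aligned}(1-a_n)d_n&=a_{n-1}d_{n-1}+V(r_{n-1})+V(r_n)-2V(t_{n-1})\\&\le a_{n-1}d_{n-1}+V(t_{n-1}+d_{n-1})-V(t_{n-1}).\end{aligned}$$
Also $d_0=\Delta_0$ and $r_{n+1}\le r_n+d_n$. Induction with (3.6) and (3.8) gives $d_n\le\Delta_n$ and $r_n\le s_n$. Hence
$$t^*-t_n+u_n\le\sum_{k\ge n}d_k\le s-s_n\to0.$$
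Finally, (3.7)–(3.9) give $r_{n+1}-\eta\le\lambda\beta$. So $R=\min\{s,\eta+\lambda\beta\}$ satisfies (C₂) and (C₅). □

**COROLLARY 3.3.** *Assume (C₁)–(C₄) in case (I), with $\omega_n\le a$ and $v\le b$. If*
$$2a+b<1\qquad\text{and}\qquad \eta\le(1-a)(1-b)R,$$
*then some run in $H[x_0,R]$ converges to a solution $x^*$, and $\|x^*-x_n\|\le\eta q^n/(1-b)$ with $q=(a+b)/(1-a)$.*

*Proof.* Use the constant majorants $a$ and $b$. Then
$$h_n=\eta b^n,\qquad u_n=\frac{\eta(q^n-b^n)}{1+b},\qquad d_n=\frac{\eta q^n}{1-a}.$$
By (3.9), $r_{n+1}\le br_n+\eta/(1-a)$, so $r_n\le R$. The estimate follows from (3.2) and $b\le q<1$. □

**REMARK 3.4.** The gain over [17] is unbounded. Let
$$w_0(t)=a+l_0t,\qquad w_1(t)=b+lt,\qquad w(t)=lt.$$
Suppose that $a$, $\eta$, $\varepsilon=1-2a-b$ and $l_2=2l_0+l$ are positive, and that $D,\alpha,\beta$ are large.

If (3.6) converges, then $s\ge(1-a)\eta/\varepsilon$, and the ratio test gives $l_2s\le\varepsilon$. Thus [17] requires
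$$l_2\eta\le\frac{\varepsilon^2}{1-a}.$$
At the radius $\varepsilon/l_2$ we have $(1-w_0)(1-v)=2w_0(1-w_0)\ge2a(1-a)$. Corollary 3.3, applied with a slightly smaller radius, therefore needs only
$$l_2\eta<2a(1-a)\,\varepsilon.$$

We now turn to secant equations. Below, $C(K)$ is the space of continuous functions on a compact Hausdorff space, with the supremum norm. Examples are $\mathbb R^k$ with the maximum norm, $\ell^\infty$ and $L^\infty$.

**THEOREM 3.5.** *Let $m\ge1$ and $0<a<1/2$. Assume (C₁) and (C₂), and suppose that every run in $H[x_0,R]$ satisfies $(E_m)$ and $\lambda\|L_n-M\|\le a$.*

*(i) If $a<\sqrt2-1$ and $(1-a)\eta\le(1-2a-a^2)R$, then some run in $H[x_0,R]$ converges R-linearly to a solution of (1.1).*

*(ii) Let $B_2=C(K)$. If*
$$q:=2a+\frac{2a^2}{m(1-a)}<1\qquad\text{and}\qquad\eta\le(1-q)R,$$
*then some run in $H[x_0,R]$ converges to a solution $x^*$, and $\|x^*-x_n\|\le2\eta q^n/(1-q)$.*

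*(iii) Suppose that $D=B_1$, that $Q^{-1}$ is single-valued and $\lambda$-Lipschitz on $B_2$, and that the conditions on $L_n$ hold for all runs. If $a<c_m$, then the unique infinite run converges R-linearly to a solution.*

*Proof.* (i) Use (3.1, II) with $a_n=a$. With $h_{-1}=0$ it becomes
$$h_n=ah_{n-1}+\frac{2a^2}{1-a}h_{n-2}.$$
The two coefficients have sum less than one. So $h_n$ and $u_n$ decay geometrically, and
$$t^*=\frac{(1-a)\eta}{1-2a-a^2}\le R.$$
From $h_k\ge ah_{k-1}$ we get $t^*-t_n\ge ah_{n-1}/(1-a)=u_n$. Thus $r_n\le R$, and Theorem 3.1 applies.

(ii) Put
$$h_n=\eta q^n,\qquad t_n=\sum_{k<n}h_k,\qquad u_n=\frac{a\,h_n}{(1-a)q-a}.$$
The denominator is at least $a(1-2a)>0$. The definition of $q$ gives
$$(1-a)u_{n+1}=a(u_n+h_n),\qquad h_n=u_n-u_{n+1}+\frac{2a}{m(1-a)}u_n. \tag{3.10}$$
In particular, $t_n+u_n$ increases to $\eta/(1-q)\le R$.

We repeat the construction of Theorem 3.1 with these numbers and with the pointwise definition
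$$y_{n+1}=y_n+\max\{-h_n,\min\{h_n,f(x_n)-y_n\}\},\qquad n\ge1.$$
Then (3.4) holds, and only (3.5) needs proof.

We have $y_1=f(x_0)$ and $y_{n+1}\ge\min\{f(x_n),y_n+h_n\}$. Hence, pointwise,
$$y_{n+1}\ge\min_{0\le k\le n}\,[f(x_k)+t_{n+1}-t_{k+1}].$$
Together with the symmetric upper bound, this gives
$$\|f_n(z_{n+1})-y_{n+1}\|\le\max_{0\le k\le n}\big[\|f_n(z_{n+1})-f(x_k)\|-(t_{n+1}-t_{k+1})\big]. \tag{3.11}$$

Fix $k$ and let $J=\lfloor(n-k)/m\rfloor$. By $(E_m)$, $\|f(x_{i+m})-f(x_i)\|\le a\|x_{i+m}-x_i\|$ when $i+m\le n$. Also $f_n=f$ at $x_{k+Jm}$. Following the chain $x_k,x_{k+m},\dots,x_{k+Jm},z_{n+1}$ and using (3.3), we obtain
$$\|f_n(z_{n+1})-f(x_k)\|\le a\Big[u_k+t_{n+1}-t_k+2\sum_{j=1}^Ju_{k+jm}\Big].$$
By (3.10), the bracket in (3.11) is therefore at most
$$(1-a)u_{n+1}+2a\Big[\sum_{j=1}^Ju_{k+jm}-\frac1m\sum_{i=k+1}^nu_i\Big].$$
The last bracket is nonpositive because $\{u_i\}$ is nonincreasing. This proves (3.5). The error bound follows from (3.2) and $u_n\le t^*-t_n$.

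(iii) Each subproblem is a fixed point equation for a contraction, so the run exists and is unique. Write $c=c_m$ and define
$$\delta_j=\frac{c+(1-2c)c^{1-j}}{1-c},\qquad j\ge1.$$
This sequence is increasing and convex, with $\delta_1=1$. Equation (1.4) says that $\delta_{m+2}=\delta_p+\delta_{p'}$. Thus
$$\delta_j=c(\delta_{j+1}+1)\quad(j\ge1),\qquad \delta_{m+1}=c(\delta_p+\delta_{p'}+1). \tag{3.12}$$

Let $d_{i,j}=\|x_i-x_j\|$. For $1\le j<i$ we have $d_{i,j}\le\|f_{i-1}(x_i)-f_{j-1}(x_j)\|$. If $i-j\le m$, the two affine maps agree at $x_{j-1}$, and so
$$d_{i,j}\le a(d_{i,j-1}+d_{j,j-1}).$$
If $i-j=m+1$, put $k=j-1+p=i-p'$. Since $p\le m$ and $1\le p'\le m+1$, we may pass through $f(x_k)$ and $f(x_{j-1})$ to get
$$d_{i,j}\le a(d_{i,k}+d_{k,j-1}+d_{j,j-1}).$$

Set $\theta_i=\max\{d_{i,j}/\delta_{i-j}:\max\{0,i-m-1\}\le j<i\}$. The two inequalities and (3.12) give
$$\theta_i\le\frac ac\max\{\theta_{i-m-1},\dots,\theta_i\},\qquad i\ge m+2.$$
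Because $a<c$, the term $\theta_i$ can be dropped on the right. So $\theta_i$, and with it $\|x_i-x_{i-1}\|$, decays geometrically. The limit solves (1.1) as in Theorem 3.1. □

**REMARK 3.6.** Suppose that the Aubin property, $(E_1)$ and the bound $a$ hold globally. Then
$$f_n(x_n)-f_{n-1}(x_n)=(A_n-A_{n-1})(x_n-x_{n-1}).$$
Lemma 2.2 at $z=x_n$ shows that a shortest step is at most $2a/(1-a)$ times the preceding one. Hence runs with shortest steps converge when $a<1/3$. This is the customary argument.

## 4. Sharpness

**THEOREM 4.1.** *Let $0<\eta\le R<\infty$ and the majorants be given. In case (I), suppose that $v>0$ on $(0,R]$. In case (II), suppose that $\omega_n>0$ whenever its last argument is positive. Then there are an equation in $\ell^1$ and operators $L_n$ that satisfy (C₁)–(C₄), with $G=\{0\}$, $M=I$, $\lambda=1$ and $\alpha=\beta=\infty$, such that:*

*(a) if (C₅) holds, the run is unique and all three bounds in (3.2) are equalities for every $n$;*

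*(b) if (C₅) fails, there is no convergent infinite run in $H[x_0,R]$.*

*Proof.* Let $e_0,e_1,\dots$ be the unit vectors. As long as the scalar recursion is defined, we have $h_n>0$, and we put
$$z_n=\sum_{k<n}h_ke_{2k+1},\qquad x_n=z_n+u_ne_{2n},\qquad \hat a_n=\min\{a_n,1\}.$$
We construct $F=I-T$ and $L_n=I-A_n$ with $T(0)=z_1$ and $\|A_n\|\le a_n$. The subproblem is then $x=T(x_n)+A_n(x-x_n)$. Columns of $A_n$ that are not specified below are zero.

*Case (I).* Extend $v$ by the constant $v(R)$. For $x=(\xi_i)$, let $\sigma_i=\sum_{j\le i}|\xi_j|$ and $\sigma_{-1}=0$. Define
$$T(x)=\eta e_1+\sum_{i\ge0}[V(\sigma_i)-V(\sigma_{i-1})]e_{i+2}. \tag{4.1}$$

We verify (I) by the lattice argument of Crandall and Tartar [6]. Since $V$ is convex, each coordinate of $T(x)$ is nondecreasing in each $|\xi_j|$. The coordinates sum to $\eta+V(\|x\|)$. Both $T(x)$ and $T(x')$ lie between the images of $|x|\wedge|x'|$ and $|x|\vee|x'|$. Therefore
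$$\|T(x)-T(x')\|\le V\big(\big\||x|\vee|x'|\big\|\big)-V\big(\big\||x|\wedge|x'|\big\|\big).$$
If $\|x\|\le t$ and $\|x'-x\|\le h$, the two arguments of $V$ differ by at most $h$, and the larger is at most $t+h$. So (I) holds.

We have $T(x_n)=z_{n+1}+[V(r_n)-V(t_n)]e_{2n+2}$. Define
$$A_ne_{2n+1}=A_ne_{2n+2}=-A_ne_{2n}=\hat a_ne_{2n+2}.$$
The solutions of the subproblem are exactly the points $z_{n+1}+ue_{2n+2}$ with
$$(1-\hat a_n)u=\hat a_n(h_n+u_n)+V(r_n)-V(t_n).$$

*Case (II).* Put $T(x_n)=z_{n+1}+a_nu_ne_{2n+3}$. If the recursion does not stop, the only possible accumulation point of $\{x_n\}$ is $z_\infty=\lim z_n$. Along any subsequence converging to it, $u_n\to0$ and $T(x_n)\to z_\infty$, so we set $T(z_\infty)=z_\infty$. In either event $T$ is continuous on a closed set, and we extend it continuously to $\ell^1$.

Define
$$A_ne_{2n+1}=A_ne_{2n+2}=\hat a_ne_{2n+2},\qquad A_ne_{2n}=a_ne_{2n+3},$$
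$$A_ne_{2n-1}=-A_ne_{2n-2}=a_ne_{2n+1}\quad(n\ge1).$$
Then $T(x_n)+A_n(x-x_n)=z_{n+1}+A_n(x-z_n)$. At $x=x_{n-1}$ this equals
$$z_{n+1}-a_n(h_{n-1}+u_{n-1})e_{2n+1}=T(x_{n-1}),$$
so $(E_1)$ holds.

If $x$ solves the subproblem, then $x-z_{n+1}$ lies in the span of $e_{2n+1},e_{2n+2},e_{2n+3}$. Hence $A_n(x-z_n)$ is a multiple of $e_{2n+2}$. So the solutions are exactly the points $z_{n+1}+ue_{2n+2}$ with $(1-\hat a_n)u=\hat a_nh_n$.

*Both cases.* The subproblem has the unique solution $x_{n+1}$ if $a_n<1$, and no solution if $a_n\ge1$. Moreover, $\|x_n\|=r_n$ and $\|x_{n+1}-x_n\|=d_n\ge u_n$. This gives (C₃) and (b). Under (C₅), also $\|\lim z_k-x_n\|=t^*-t_n+u_n$, which gives (a). □

**REMARK 4.2.** If $v(t)=b+lt$, use $V(t)=bt+lt^2/2$ on $\mathbb R$ and omit the absolute values in $\sigma_i$. The run is unchanged, and $T$ becomes a quadratic polynomial with
$$T'(x)e_j=(b+l\sigma_j)e_{j+2}+l\sum_{i>j}\xi_ie_{i+2}.$$
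Thus $\|T'(x)\|\le b+l\|x\|$, and $T'$ is $l$-Lipschitz. Since the $x_n$ are distinct, $L_n$ can be written as $L(x_n)$, with $L=I$ elsewhere. So (C₅) is also necessary within the differentiable Lipschitz setting of [17].

**THEOREM 4.3.** *In each of the following cases there is a problem with $D=B_1$, $\lambda=1$ and $\alpha=\beta=\infty$, in which $F$ is linear, $\|F-M\|\le a$, and $\|L_n-M\|\le a$ on all runs.*

*(i) Let $m\ge1$ and $a=c_m$. Then $B_2$ is an $\ell^\infty$ space, $Q^{-1}$ is single-valued, $(E_m)$ holds, and the unique infinite run diverges.*

*(ii) Let $a=\sqrt6-2$. Then all runs satisfy $(E_m)$ for every $m$, and any two terms of any run are at distance at least $1$.*

*(iii) Let $a=1/3$. Then all runs satisfy $(E_m)$ for every $m$, and some run with shortest steps diverges.*

We use the Arens–Eells linearization of a metric space [21]. The idea of realizing an extremal metric in $\ell^\infty$ and then extending a nonexpansive map was used by Bravo and Cominetti [4] for averaged iterations.

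*Proof. A common construction.* Let $(X,d)$ be a complete metric space with base point $x_0$. Let $\Lambda$ be the set of 1-Lipschitz functions $g:X\to\mathbb R$ with $g(x_0)=0$. Identify $x\in X$ with the function $g\mapsto g(x)$. This embeds $X$ isometrically in $\ell^\infty(\Lambda)$, with $x_0=0$.

An *index* is a pair $\pi=(S,\tau)$, where $S\subset X$ is finite and nonempty and $\tau\in\mathbb R$. Let $\Omega$ be the convex set of all families $\phi=(\kappa,g,(g_\pi)_\pi)$ such that $|\kappa|\le2$, $g\in\Lambda$, and each $g_{(S,\tau)}$ is a 1-Lipschitz function on $X$ that equals $g$ on $S$.

Define $f,f_\pi:\ell^\infty(\Lambda)\to\ell^\infty(\Omega)$ by
$$f(x)(\phi)=a\,x(g),\qquad f_\pi(x)(\phi)=a\,g_\pi(x_0)+a\,x\big(g_\pi-g_\pi(x_0)\big).$$
For $x\in X$ these values are $ag(x)$ and $ag_\pi(x)$. The map $f$ is linear and $f_\pi$ is affine. Both are $a$-Lipschitz, and they agree on $S$.

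Take $M=0$ and $F=-f$, so that $Q=G$. At step $n$ we shall choose an index $\pi_n=(S_n,\tau_n)$ with $x_n\in S_n$, and let $-L_n$ be the linear part of $f_{\pi_n}$. Then $f_n=f_{\pi_n}$.

Two devices give lower bounds for norms. First, for $\pi=(S,\tau)$, let $\phi^\pi\in\Omega$ have
$$\kappa=0,\qquad g=d(\cdot,S)-d(x_0,S),\qquad g_\pi=-d(\cdot,S)-d(x_0,S),$$
with all its other functions equal to $g$. Then
$$[f(x')-f_\pi(x)](\phi^\pi)=a[d(x',S)+d(x,S)],\qquad x,x'\in X. \tag{4.2}$$

Second, to *raise* $\phi$ at $\pi$ means to replace $g_\pi$ by $\min_{\xi\in S}[g(\xi)+d(\cdot,\xi)]$. The result $\phi'$ belongs to $\Omega$, and
$$f_\pi(x)(\phi')=\min_{\xi\in S}\,[f(\xi)(\phi)+a\,d(x,\xi)],\qquad x\in X. \tag{4.3}$$

*Part (i).* Use the numbers $\delta_j$ of (3.12), with $c=a$. Convexity gives $\delta_p+\delta_{p'}\le1+\delta_{m+1}$, and so $\delta_{m+1}\le2a/(1-a)<2$. Hence
$$d(x_i,x_j)=\delta_{\min\{|i-j|,\,m+1\}},\qquad i\ne j,$$
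takes values in $[1,2]$ and defines a complete metric on a countable set $X=\{x_0,x_1,\dots\}$.

Let $S_n=\{x_k:\max\{0,n-m\}\le k\le n\}$, $\tau_n=0$, and $y_{n+1}=f_{\pi_n}(x_{n+1})$. For $1\le j<i$, evaluate $y_i-y_j$ at $\phi^{\pi_{j-1}}$ raised at $\pi_{i-1}$. By (4.2) and (4.3),
$$\|y_i-y_j\|\ge a+a\min_{\xi\in S_{i-1}}[d(x_i,\xi)+d(\xi,S_{j-1})].$$

If $i-j\le m$, the minimum is at least $d(x_i,S_{j-1})=\delta_{i-j+1}$. If $i-j>m$, each $x_k\in S_{i-1}$ has $j\le k<i$. The positive gaps $i-k$ and $k-j+1$ then have sum at least $m+2$. By monotonicity and convexity, the minimum is at least $\delta_p+\delta_{p'}$. In both cases (3.12) gives $\|y_i-y_j\|\ge\|x_i-x_j\|$.

Extend $y_i\mapsto x_i$ to a 1-Lipschitz map $\Phi$ from $B_2=\ell^\infty(\Omega)$ to $B_1=\ell^\infty(\Lambda)$, and set $G=\Phi^{-1}$. The unique run is $\{x_n\}$, and all its steps have length $1$.

*Part (ii): the problem.* Let $\Gamma=(0,\infty)\times\mathbb R$, and call the first coordinate of $\gamma\in\Gamma$ its weight $|\gamma|$. Let $X$ consist of the countable subsets of $\Gamma$ of finite total weight. The distance between two sets is the weight of their symmetric difference, and $x_0=\emptyset$. This space is isometric to a closed subset of $\ell^1(\Gamma)$, so it is complete.

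Let $B_1$ be the closed span of $X$ in $\ell^\infty(\Lambda)$. Put $\bar y(\phi)=a\kappa$, and let $B_2$ be the closed span of $\bar y$ and of all $f(x)$ and $f_\pi(x)$ with $x\in X$. Then $f$ and $f_\pi$ map $B_1$ into $B_2$. Every element of $B_2$ is an affine function on $\Omega$ and depends on only countably many of the $g_\pi$.

The space $B_2$ has the cardinality of the continuum. We can therefore choose vectors $y_\gamma\in B_2$ with $\|y_\gamma\|=|\gamma|$ so that every nonzero vector occurs for uncountably many $\gamma$. Define
$$\psi(x)=\bar y+\sum_{\gamma\in x}y_\gamma,\qquad x\in X.$$
Let $G(x)=\{\psi(x)\}$ on $X$, and $G(x)=\emptyset$ elsewhere. The map $\psi$ is 1-Lipschitz, so $G$ has closed graph. Given $x\in X$ and $y'\ne\psi(x)$, we may adjoin to $x$ an element $\gamma\notin x$ with $y_\gamma=y'-\psi(x)$. This proves the Aubin property with $\lambda=1$ and infinite radii.

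For a run $x_0,\dots,x_n$, put $S_n=\{x_0,\dots,x_n\}$ and $U=x_0\cup\dots\cup x_n\subset\Gamma$. The set $U$ is countable. So we can choose $\tau_n$ such that no $y_\gamma$ with $\gamma\in U$ depends on $g_{\pi_n}$. This defines $L_n$ on every run, and all secant equations hold.

*Part (ii): separation of the iterates.* Suppose that $x_0,\dots,x_n$ have mutual distances at least $1$. Let $x$ be any next iterate, so that $x\in X$ and $\psi(x)=f_{\pi_n}(x)$. Put
$$x'=x\cap U,\qquad h=d(x,x'),\qquad \rho_k=d(x',x_k).$$
Then $d(x,x_k)=h+\rho_k$ for $k\le n$.

Let $\phi_0$ have $\kappa=-2$ and all functions zero, and let $\phi_l=\phi^{\pi_{l-1}}$ for $1\le l\le n$. By (4.2) for $l\ge1$, and directly for $l=0$,
$$[f(x_k)-\psi(x_l)](\phi_l)\ge\begin{cases}a,&k<l,\\2a,&k\ge l.\end{cases} \tag{4.4}$$
Since $\|\psi(x')-\psi(x_l)\|\le\rho_l$, it follows that
$$[f(x_k)-\psi(x')](\phi_l)\ge\tfrac32a+\tfrac12a\operatorname{sgn}(k-l)-\rho_l.$$

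The matrix $N_{kl}=\frac12a\operatorname{sgn}(k-l)+\rho_k-\rho_l$ is skew-symmetric. Choose a probability vector $\mu$ with $N\mu\ge0$. Fix $i\le n$ and set
$$\phi=(1-a)\phi_i+a\sum_l\mu_l\phi_l\in\Omega.$$
The elements of $B_2$ are affine on $\Omega$. Hence, for every $k\le n$,
$$[f(x_k)-\psi(x')](\phi)+a\rho_k\ge(1-a)(a-\rho_i)+\tfrac32a^2.$$

Now raise $\phi$ at $\pi_n$. By the choice of $\tau_n$, the value of $\psi(x')$ does not change. So (4.3) gives
$$h\ge\|f_{\pi_n}(x)-\psi(x')\|\ge ah+(1-a)(a-\rho_i)+\tfrac32a^2.$$
For $a=\sqrt6-2$ we have $\frac32a^2=(1-a)^2$. Therefore $d(x,x_i)=h+\rho_i\ge1$, which completes the induction.

*Part (iii).* Use the construction of part (ii) with $a=1/3$. Choose distinct $\gamma_1,\gamma_2,\dots$ of weight $1$. Put $x_n=\{\gamma_1,\dots,\gamma_n\}$, and use $\tau_n=0$ along this sequence. Let $y_0=\bar y$ and $y_{n+1}=f_{\pi_n}(x_{n+1})$.

We have $\|y_{n+1}-y_n\|\le3a=1$. For $n\ge1$ this holds because $f_{\pi_n}$ and $f_{\pi_{n-1}}$ agree at $x_{n-1}$. For $n=0$ it follows from $\|y_1\|\le a$ and $\|\bar y\|=2a$. Redefine $y_{\gamma_{n+1}}=y_{n+1}-y_n$. The map $\psi$ remains 1-Lipschitz, the Aubin property persists, and $\{x_n\}$ is now a run with steps of length $1$.

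Let $x$ be any solution of the $n$th subproblem, and let $h=d(x,x_n)$. If $x$ does not contain $x_n$, then $h\ge1$. Otherwise $d(x,x_k)=h+n-k$ for $k\le n$. Evaluate $\psi(x)-\psi(x_n)=f_{\pi_n}(x)-y_n$ at $\phi_n$ raised at $\pi_n$. By (4.3) and (4.4), $h\ge2a+ah$, that is, $h\ge1$. So every step of this divergent run is a shortest one. □

## 5. Conclusion

Choosing the iterates near an auxiliary sequence gives the exact semi-local criterion for NLM under the Aubin property and positive center majorants, together with attained error bounds. When secant equations hold, the admissible distance from $L_n$ to $M$ depends on the selection of the iterates, on the range space, and on whether $Q^{-1}$ is single-valued.

Exactness refers to the stated classes of problems. Theorems that use more information, such as $L_n=F'(x_n)$ with $F'$ Lipschitz, are not superseded. For $m\ge2$ we have not determined the exact threshold under the Aubin property. In general Banach spaces it lies between $\sqrt2-1$ and $\sqrt6-2$, and the example giving the upper bound is nonseparable.
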